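\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The $L^\infty$ Eigenvalue Problem with Classical Gradients:\\ Systems, Transport Rays, and Critical Points}
\author{Claude}
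\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bungert and Korolev wrote the eigenvalue problem of the quotient $\norm{\nabla u}_{L^\infty}/\norm u_\infty$ as a PDE $\lambda\nu u=-\Div(\tau\nabla_\tau u)$ with two measures $\nu,\tau$ and a tangential gradient. We show that every eigenfunction is differentiable at $\tau$-almost every point and solves this PDE with its classical gradient, which settles two questions of theirs. Our theorem holds on all bounded domains, for vector-valued maps, and for every strictly convex norm on the gradient. For scalar functions strict convexity is also necessary. In the scalar Euclidean case we moreover determine all eigenfunctions, all pairs $(\nu,\tau)$, and the spectrum, which is a half-line. In that case we also prove that $u$ is a critical point in the sense of the weak slope if and only if one of its pairs satisfies $\Div(\tau\nabla u\otimes\nabla u)=0$.
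\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Main Contributions}

Let $\Omega\subset\R^n$ be a bounded domain. For $1<p<\infty$, the critical points of $\norm{\nabla u}_{L^p}/\norm u_{L^p}$ with zero boundary values are the eigenfunctions of the $p$-Laplacian. For $p=\infty$ neither norm is differentiable. The limit $p\to\infty$ leads to a PDE in the viscosity sense \cite{JLM,JL}, but that PDE misses many minimizers of the limiting quotient.

Bungert and Korolev \cite{BK} studied the case $p=\infty$ directly. They call $u\ne0$ an eigenfunction if
\begin{equation}\label{eq:EVP}
\lambda\Phi(u)\cap\partial J(u)\neq\emptyset,
\end{equation}
where $J(u)=\norm{\nabla u}_{L^\infty}$ and $\Phi$ is the duality map of $C_0(\Omega)$. Their main result \cite[Thm.~2.1]{BK} turns \eqref{eq:EVP} into the equation
\begin{equation}\label{eq:BK}
\lambda\nu u=-\Div(\tau\nabla_\tau u).
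\end{equation}
The non-negative measures $\nu$ and $\tau$ have masses $1/\norm u_\infty$ and $1/J(u)$. They live on the sets where $|u|$ and, in a generalized sense, $|\nabla u|$ are largest, and $\tau\nabla_\tau u$ satisfies an identity for \v{S}ilhav\'y's pairing measure.

Since $\tau$ may be singular, \eqref{eq:BK} is formulated with the tangential gradient $\nabla_\tau u$ of \cite{BBS}. In \cite[Sec.~2.1]{BK} it is conjectured that $\nabla_\tau u=\nabla u$ for infinity harmonic limits of $L^p$ problems. It is also asked whether $\nabla_\tau u$ agrees with the gradient that Katzourakis \cite{Kat} defines by smooth approximation. This leads us to three questions:
\begin{enumerate}
\item Does \eqref{eq:BK} hold with the classical gradient, and does this extend to systems and to other norms?
\item Which functions $u$ and which measures $\nu,\tau$ occur?
\item Which eigenfunctions are critical in the sense used by minimax methods, where one asks whether a neighborhood can be deformed to lower energy?
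\end{enumerate}

Our \textbf{main contributions} answer these questions.
\begin{itemize}
\item For maps $u:\Omega\to\R^N$ and every strictly convex norm on $\R^{N\times n}$, we prove that \eqref{eq:EVP} is equivalent to a divergence system for the classical derivative, which exists $\tau$-a.e. This is Theorem~\ref{thm:main}, our main result. It proves the conjecture of \cite{BK} for all eigenfunctions and shows that the three notions of gradient agree.
\item For $N=1$ we show that this equivalence fails for every norm that is not strictly convex. An averaged pointwise characterization of $\partial J$ remains true for all norms and all $N$.
\item In the scalar Euclidean setting of \cite{BK} we classify the eigenfunctions and parametrize their pairs $(\nu,\tau)$ bijectively (Theorem~\ref{thm:rays}). Every number above the first eigenvalue turns out to be an eigenvalue.
\item In the same setting we characterize the critical points in the sense of the weak slope by one additional equation, $\Div(\tau\nabla u\otimes\nabla u)=0$ (Theorem~\ref{thm:slope}). Their values form a discrete set if $\Omega$ is an interval, and have a gap above the minimum if $\Omega$ is convex.
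\end{itemize}

Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:main} we state the main result, compare it with earlier work, and derive it from a study of $\partial J$. Sections~\ref{sec:rays} and~\ref{sec:slope} treat the second and third question, and Section~\ref{sec:outlook} lists what remains open.

\subsection{Functions, Measures, and Subdifferentials}\label{sec:setting}

We assume no regularity of $\partial\Omega$. We write $d_\Omega=\dist(\cdot,\R^n\setminus\Omega)$ and $r_\Omega=\max d_\Omega$. The spaces $C_0(\Omega,\R^N)$ and $\lip_0(\Omega,\R^N)$ consist of the continuous and the Lipschitz maps on $\overline\Omega$ that vanish on $\partial\Omega$. Such maps are extended by zero to $\R^n$. All measures are finite Radon measures, and the divergence is taken row by row in the sense of distributions on $\Omega$, unless we say otherwise.

Fix a norm $f$ on $\R^{N\times n}$ and a norm $g$ on $\R^N$, with dual norms $f_*$ and $g_*$. We call $f$ \emph{strictly convex} if its unit sphere contains no segment. The \emph{Euclidean case} is the one in which $f$ is the Frobenius norm and $g$ the Euclidean norm; both are denoted by $|\cdot|$. Put
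\[
\norm u_\infty=\max_{\overline\Omega}g(u),\qquad
J(u)=\begin{cases}\norm{f(Du)}_{L^\infty},&u\in\lip_0(\Omega,\R^N),\\+\infty,&\text{otherwise.}\end{cases}
\]
For measures $\mu$ and $\sigma$ with values in $\R^N$ and $\R^{N\times n}$, the variations $|\mu|$ and $|\sigma|$ are computed with $g_*$ and $f_*$. Thus $\sigma=Z|\sigma|$ with $f_*(Z)=1$. The two sets in \eqref{eq:EVP} are the following sets of $\R^N$-valued measures on $\Omega$:
\begin{align*}
\Phi(u)&=\{\mu:\ |\mu|(\Omega)\le1,\ \langle\mu,u\rangle=\norm u_\infty\},\\
\partial J(u)&=\{\zeta:\ \langle\zeta,v\rangle\le J(v)\text{ for all }v,\ \langle\zeta,u\rangle=J(u)\}.
\end{align*}
The second set is empty unless $u$ is Lipschitz. From now on $u\in\lip_0(\Omega,\R^N)\setminus\{0\}$ and
\[
M:=\norm u_\infty,\qquad L:=J(u).
\]
Pairing \eqref{eq:EVP} with $u$ shows that its only possible eigenvalue is $\lambda=L/M$.

An \emph{approximating sequence} for $u$ is a sequence $u_j\in C^1(\Omega,\R^N)\cap\lip_0(\Omega,\R^N)$ with $u_j\to u$ uniformly and $\limsup_jJ(u_j)\le J(u)$. To construct one, mollify $\min\{1,(2+j^{-1}\log d_\Omega)_+\}$ at a small scale. This gives cutoffs $\chi_j\in C_c^\infty(\Omega,[0,1])$ that equal $1$ on $\{d_\Omega\ge2e^{-j}\}$ and satisfy $d_\Omega|\nabla\chi_j|\le2/j$. Every $v\in\lip_0(\Omega,\R^N)$ is bounded by a multiple of $d_\Omega$, so
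\begin{equation}\label{eq:cutoff}
\chi_jv\to v\quad\text{and}\quad v\otimes\nabla\chi_j\to0\qquad\text{uniformly.}
\end{equation}
Mollifying $\chi_ju$ therefore yields an approximating sequence in $C_c^\infty(\Omega,\R^N)$. Moreover, if $\sigma$ and $\Div\sigma$ are measures, testing with $\chi_jv$ gives
\begin{equation}\label{eq:ibp}
\langle-\Div\sigma,v\rangle=\int Dv:\mathrm d\sigma\qquad\text{for all }v\in C^1(\Omega,\R^N)\cap\lip_0(\Omega,\R^N).
\end{equation}

\section{Characterization with the Classical Gradient}\label{sec:main}

\subsection{Main Result}

Differentiability always means Fr\'echet differentiability, in all directions of $\R^n$. Let $F=f^2/2$ and $G=g^2/2$. Recall that $P\in\partial F(A)$ if and only if $f_*(P)=f(A)$ and $P:A=f(A)^2$, and likewise for $G$.

\begin{definition}[Multiplier pair]\label{def:pair}
Two non-negative measures $\nu,\tau$ on $\Omega$ form a \emph{multiplier pair} for $u$ and $\lambda$ if
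\begin{itemize}
\item $\nu(\Omega)=1/M$, and $g(u)=M$ holds $\nu$-a.e.;
\item $\tau(\Omega)=1/L$, and at $\tau$-a.e.\ point $u$ is differentiable with $f(Du)=L$;
\item there are Borel fields with $\xi\in\partial G(u)$ $\nu$-a.e.\ and $P\in\partial F(Du)$ $\tau$-a.e.\ such that
\begin{equation}\label{eq:PDE}
\lambda\nu\xi=-\Div(\tau P).
\end{equation}
\end{itemize}
In the Euclidean case \eqref{eq:PDE} reads $\lambda\nu u=-\Div(\tau Du)$.
\end{definition}

\begin{theorem}[Eigenvalue problem with the classical gradient]\label{thm:main}
Let $N\ge1$, let $f$ be strictly convex, and let $g$ be any norm. Then $u$ solves \eqref{eq:EVP} if and only if it has a multiplier pair. In this case the measures $(\mu,\sigma)=(\nu\xi,\tau P)$ are exactly the solutions of
\begin{equation}\label{eq:musigma}
\mu\in\Phi(u),\qquad|\sigma|(\Omega)\le1,\qquad\lambda\mu=-\Div\sigma,
\end{equation}
and every multiplier pair has the following properties.
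\begin{enumerate}
\item[(a)] For $\tau$-a.e.\ $x$ we have $\fint_{B_r(x)}|Du(y)-Du(x)|\dd y\to0$ as $r\to0$.
\item[(b)] Every approximating sequence satisfies $Du_j\to Du$ in $L^q_\tau$ for all $q<\infty$.
\item[(c)] In the Euclidean case, all $\varphi\in C_c^1(\Omega\setminus\supp\nu)$ and $r>0$ satisfy
\begin{equation}\label{eq:cacc}
\int\varphi(x)^2\fint_{B_r(x)}|Du(y)-Du(x)|^2\dd y\dd\tau(x)\le16L^2r^2\int|\nabla\varphi|^2\dd\tau.
\end{equation}
\end{enumerate}
\end{theorem}

We prove the theorem in Section~\ref{sec:subdiff} and show in Section~\ref{sec:sharp} that, for $N=1$, its hypothesis on $f$ cannot be weakened. The power $r^2$ in \eqref{eq:cacc} is optimal for $n\ge2$, since the eigenfunction $1-|x|$ on the unit ball has a nonzero Hessian away from the origin. We first answer the two questions of \cite{BK}.

\begin{corollary}\label{cor:tangential}
Let $u$ solve \eqref{eq:EVP} in the scalar Euclidean case. The pairs $(\nu,\tau)$ of \cite[Thm.~2.1]{BK} are exactly the multiplier pairs, and each of them satisfies $\nabla_\tau u=\nabla u$ $\tau$-a.e. Any $\tau$-a.e.\ limit of the gradients of an approximating sequence, which is how the gradient is defined in \cite{Kat}, also equals $\nabla u$ $\tau$-a.e.
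\end{corollary}

\begin{proof}
Take a pair from \cite[Thm.~2.1]{BK}. By \cite[Lem.~2.9]{BK} we have $|\nabla_\tau u|\le L$, so $\mu=\nu u$ and $\sigma=\tau\nabla_\tau u$ solve \eqref{eq:musigma}. Hence $\sigma=\tau'\nabla u$ for a multiplier pair $(\nu,\tau')$. As $L\tau'=|\sigma|\le L\tau$ and the masses agree, $\tau'=\tau$ and $\nabla_\tau u=\nabla u$.

Conversely, for a multiplier pair the measure $\sigma=\tau\nabla u$ has mass one and $-\Div\sigma\in\partial J(u)$. By \cite[Props.~2.18 and~2.20]{BK}, such a measure equals $\tau\nabla_\tau u$ and has the concentration and pairing properties required there. The last claim follows from (b).
\end{proof}

For scalar functions, differentiability has a geometric explanation: $\tau$ is carried by segments along which $u$ has slope $L$ (see Section~\ref{sec:rays}). For systems there may be no such segments.

\begin{example}[An eigenfunction without rays]\label{ex:vector}
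Consider the Euclidean case with $n=N=2$ and $\Omega=B_2$. In complex notation let
\[
u(\rho e^{i\vartheta})=\min\{\rho,2-\rho\}\,e^{2i\vartheta}.
\]
The singular values of $Du$ are $1$ and $2\min\{1,(2-\rho)/\rho\}$. Thus $M=1$ and $L=\sqrt5$, and $|Du|=L$ on $B_1\setminus\{0\}$. In $B_1$ we have $\Div(\rho^3Du)=(4\rho^2-4\rho^2)e^{2i\vartheta}=0$, and on $\partial B_1$ the radial derivative from inside is $u$. Therefore
\[
\nu=\frac1{2\pi}\mathcal H^1|_{\partial B_1},\qquad\tau=\frac{\sqrt5}{2\pi}\,\rho^3\,\mathbf 1_{B_1}\dd x
\]
is a multiplier pair for $\lambda=\sqrt5$. The slope of $u$ along any segment is at most $2<L$. Moreover, $u$ is not differentiable at $0\in\supp\tau$, although $|u|$ is not maximal there.
\end{example}

\begin{remark}[Relation to previous results]
For scalar Euclidean problems, equation \eqref{eq:BK} was first obtained for limits of $p$-ground states in \cite{CDJ}. Differentiability on the support of the measure was known for infinity harmonic functions \cite{EY}, and differentiability inside transport rays is classical \cite{EG}.

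The closest results for systems are due to Katzourakis and Moser. In \cite{Kat} a divergence system is derived for minimizers that are limits of $L^p$ minimizers, under general assumptions on the two integrands; see \cite{CK} for higher order problems. For quadratic integrands, \cite{Kat} expresses the flux through a limit of gradients of smooth approximations. The papers \cite{KM,Mos} treat the Dirichlet problem and maps between manifolds. For Lipschitz maps they also describe the derivative as a limit of regularized gradients, in $L^2$ of the relevant measure, and \cite[Thm.~4.1]{Mos} requires smoothness and strong convexity of the squared norm. Thus the idea behind (b) comes from these papers. Estimate \eqref{eq:cacc} is an analogue of the $W^{1,2}$ bound for $|\nabla u|^{(p-2)/2}\nabla u$ in the $p$-harmonic theory \cite{BI}.

To our knowledge, the existence of the classical derivative $\tau$-a.e.\ is new for systems. It depends on the equation: a general Lipschitz map is differentiable a.e.\ with respect to a singular measure only along a certain bundle of subspaces \cite{AM}.
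\end{remark}

\subsection{Pointwise Description of the Subdifferential}\label{sec:subdiff}

The next two results hold for every norm $f$, including the operator norm. The first is the vectorial form of \cite[Prop.~2.7]{BK}.

\begin{lemma}\label{lem:dual}
A measure $\zeta$ belongs to $\partial J(u)$ if and only if $\langle\zeta,u\rangle=L$ and $\zeta=-\Div\sigma$ for some $\sigma$ with $|\sigma|(\Omega)\le1$.
\end{lemma}

\begin{proof}
If $\zeta\in\partial J(u)$, then $Dv\mapsto\langle\zeta,v\rangle$, for $v\in C_c^\infty(\Omega,\R^N)$, is a linear functional bounded by $\max f(Dv)$. The theorems of Hahn--Banach and Riesz provide $\sigma$. Conversely, such a $\sigma$ gives $\langle\zeta,v\rangle\le J(v)$ for $v\in C_c^\infty(\Omega,\R^N)$, and approximating sequences extend this to $\lip_0(\Omega,\R^N)$.
\end{proof}

Let $\bar u_r(x)=\fint_{B_r(x)}u\dd y$. Then $\bar u_r\in C^1(\R^n,\R^N)$ and $|u-\bar u_r|\le Cr$. For $\sigma=Z|\sigma|$ we define the \emph{defect}
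\begin{equation}\label{eq:defect}
e_r(x):=L-Z(x):D\bar u_r(x)=\fint_{B_r(x)}\bigl(L-Z(x):Du(y)\bigr)\dd y.
\end{equation}
The integrand is non-negative. We shall see that the local integrals of the defect decay linearly in $r$. This rate is summable over dyadic scales, and the sign of the integrand controls the scales in between.

\begin{proposition}[Pointwise characterization for arbitrary norms]\label{prop:key}
Let $|\sigma|(\Omega)\le1$ and suppose that $\zeta=-\Div\sigma$ is a measure. Then $\zeta\in\partial J(u)$ if and only if
\begin{equation}\label{eq:pointwise}
|\sigma|(\Omega)=1\qquad\text{and}\qquad\lim_{r\to0}e_r(x)=0\quad\text{for $|\sigma|$-a.e.\ }x.
\end{equation}
In this case $Z:Du_j\to L$ in $L^1_{|\sigma|}$ for every approximating sequence, and for all $\varphi\in C_c^1(\Omega)$ and $r>0$
\begin{equation}\label{eq:identity}
\int\varphi\,e_r\dd|\sigma|=\int\varphi\,(u-\bar u_r)\cdot\mathrm d\zeta-\int Z:\bigl((u-\bar u_r)\otimes\nabla\varphi\bigr)\dd|\sigma|.
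\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta\in\partial J(u)$ and take an approximating sequence. The functions $L-Z:Du_j$ are bounded below by $L-J(u_j)$, so their negative parts tend to zero uniformly. By \eqref{eq:ibp},
\[
\int(L-Z:Du_j)\dd|\sigma|=L|\sigma|(\Omega)-\langle\zeta,u_j\rangle\longrightarrow L\bigl(|\sigma|(\Omega)-1\bigr)\le0.
\]
It follows that $|\sigma|(\Omega)=1$ and that $Z:Du_j\to L$ in $L^1_{|\sigma|}$. Applying \eqref{eq:ibp} to $v=\varphi(u_j-\bar u_r)$ and letting $j\to\infty$ gives \eqref{eq:identity}.

The right-hand side of \eqref{eq:identity} is at most $C_\varphi r$. For $\varphi\ge0$ we deduce
\[
\int\varphi\sum_{i=1}^\infty e_{2^{-i}}\dd|\sigma|<\infty.
\]
Exhausting $\Omega$ by compact sets, we find $e_{2^{-i}}(x)\to0$ for $|\sigma|$-a.e.\ $x$. Since the integrand in \eqref{eq:defect} is non-negative, $0\le e_r(x)\le2^ne_{2^{-i}}(x)$ whenever $2^{-i-1}<r\le2^{-i}$. This proves \eqref{eq:pointwise}.

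Now assume \eqref{eq:pointwise}. With the cutoffs from Section~\ref{sec:setting},
\[
\langle\zeta,\chi_j\bar u_r\rangle=\int\chi_j(L-e_r)\dd|\sigma|+\int Z:(\bar u_r\otimes\nabla\chi_j)\dd|\sigma|.
\]
We let $r\to0$, using $0\le e_r\le2L$, and then $j\to\infty$, using \eqref{eq:cutoff}. The result is $\langle\zeta,u\rangle=L$, and Lemma~\ref{lem:dual} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a multiplier pair gives a solution.} Put $\mu=\nu\xi$ and $\sigma=\tau P$. Then $|\mu|=M\nu$ and $|\sigma|=L\tau$ have mass one. Also $\langle\mu,u\rangle=M^2\nu(\Omega)=M$, so $\mu\in\Phi(u)$ and \eqref{eq:musigma} holds. At a point of differentiability, the divergence theorem on $B_r(x)$ shows that $D\bar u_r(x)\to Du(x)$. As $Z=P/L$, we get $e_r\to L-(P:Du)/L=0$ at $\tau$-a.e.\ point. Proposition~\ref{prop:key} gives $\lambda\mu\in\partial J(u)$. This step does not use strict convexity.

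\emph{Step 2: a solution gives a multiplier pair.} Let $u$ solve \eqref{eq:EVP}. By Lemma~\ref{lem:dual}, \eqref{eq:musigma} has a solution. Let $(\mu,\sigma)$ be any solution. Since $\lambda M=L$, the same lemma gives $-\Div\sigma\in\partial J(u)$, so \eqref{eq:pointwise} holds.

Write $\mu=z|\mu|$ with $g_*(z)=1$. The identity $\int z\cdot u\dd|\mu|=M$ forces $|\mu|(\Omega)=1$ and $z\cdot u=g(u)=M$ $|\mu|$-a.e. Hence $\nu=|\mu|/M$ and $\xi=Mz$ are as in Definition~\ref{def:pair}.

Fix $x$ with $f_*(Z(x))=1$ and $e_r(x)\to0$. By strict convexity there is exactly one matrix $A$ with $f(A)\le L$ and $Z(x):A=L$, and it satisfies $f(A)=L$. By compactness, for each $\eps>0$ there is a constant $C_{\eps,x}$ such that
\[
|B-A|\le\eps+C_{\eps,x}\bigl(L-Z(x):B\bigr)\qquad\text{whenever }f(B)\le L.
\]
Taking $B=Du(y)$ and averaging, we obtain $\fint_{B_r(x)}|Du-A|\dd y\to0$. The maps $h\mapsto(u(x+rh)-u(x))/r$ are uniformly Lipschitz and vanish at $0$, and their gradients tend to $A$ in $L^1(B_1)$. By Arzel\`a--Ascoli they converge uniformly on $\overline B_1$ to $h\mapsto Ah$. Thus $u$ is differentiable at $x$ with $Du(x)=A$, and $LZ(x)\in\partial F(A)$. The choice $\tau=|\sigma|/L$, $P=LZ$ completes the multiplier pair. By Step~1 every multiplier pair arises in this way, so (a) is proved as well.

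\emph{Step 3: proof of (b).} By Proposition~\ref{prop:key}, every subsequence has a further subsequence along which $Z:Du_j\to L$ $\tau$-a.e. At such a point, every cluster value $B$ of $Du_j(x)$ satisfies $f(B)\le L$ and $Z(x):B=L$. Hence $B=Du(x)$ for $\tau$-a.e.\ $x$, and dominated convergence gives (b).

\emph{Step 4: proof of (c).} In the Euclidean case $Du=LZ$ holds $\tau$-a.e., and therefore
\[
\omega_r(x)^2:=\fint_{B_r(x)}|Du(y)-Du(x)|^2\dd y\le2Le_r(x).
\]
Because $\fint_{B_1}h\dd h=0$,
\[
|\bar u_r(x)-u(x)|=\Bigl|\int_0^r\fint_{B_1}\bigl(Du(x+sh)-Du(x)\bigr)h\dd h\dd s\Bigr|\le\int_0^r\omega_s(x)\dd s.
\]
Put $E(r)=\norm{\varphi\omega_r}_{L^2_\tau}$, which is a bounded function of $r$. We use \eqref{eq:identity} with $\varphi^2$ in place of $\varphi$. The term with $\zeta$ vanishes, and the inequalities of Cauchy--Schwarz and Minkowski yield
\[
E(r)^2\le4L\int|\varphi|\,|u-\bar u_r|\,|\nabla\varphi|\dd\tau\le4L\norm{\nabla\varphi}_{L^2_\tau}\int_0^rE(s)\dd s.
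\]
So $E_*=\sup_{s\le r}E(s)$ satisfies $E_*^2\le4L\norm{\nabla\varphi}_{L^2_\tau}\,rE_*$, which implies \eqref{eq:cacc}.
\end{proof}

\subsection{Necessity of Strict Convexity}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
Let $N=1$ and suppose that $f$ is not strictly convex. On every bounded domain there is a solution $u$ of \eqref{eq:EVP} such that, for every solution $(\mu,\sigma)$ of \eqref{eq:musigma}, $u$ fails to be differentiable $|\sigma|$-a.e. In particular, $u$ has no multiplier pair.
\end{proposition}

\begin{proof}
We may assume $g=|\cdot|$ and $0\in\Omega$. Note that $J(v)$ is the Lipschitz constant of $v$ for the distance $f_*(x-y)$. Let $[a,a']$ be a segment in the unit sphere of $f$. The set $\{e:f_*(e)=a\cdot e=a'\cdot e=1\}$ is a nonempty closed face of the unit ball of $f_*$, so it contains an extreme point $e$ of that ball. Choose $\ell>0$ with $\{f_*\le2\ell\}\subset\Omega$ and put
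\[
u(x)=\bigl(\ell-f_*(x-\ell e)\bigr)_+-\bigl(\ell-f_*(x+\ell e)\bigr)_+.
\]
The two terms are nonzero on disjoint open sets, so $L=1$ and $M=\ell$. The measures $\frac12(\delta_{\ell e}-\delta_{-\ell e})$ and $\frac{e}{2\ell}\int_{-\ell}^\ell\delta_{te}\dd t$ solve \eqref{eq:musigma} with $\lambda=1/\ell$. By Lemma~\ref{lem:dual}, $u$ solves \eqref{eq:EVP}. Both $a$ and $a'$ are subgradients of $f_*$ at $e$, so $u$ is not differentiable at $te$ for $0<|t|<\ell$.

Let $(\mu,\sigma)$ be any solution of \eqref{eq:musigma}, and let $z\in\Omega\setminus[-\ell e,\ell e]$. As $e$ is extreme, $f_*(\ell e-z)+f_*(z+\ell e)>2\ell$. Consider the three open intervals with centers $\ell,-\ell,0$ whose radii are the $f_*$-distances from $z$ to $\ell e$, $-\ell e$, and $\R^n\setminus\Omega$. They meet pairwise, so they have a common point $c$. McShane's extension theorem now gives $v\in\lip_0(\Omega)$ with $J(v)=1$, $v(\pm\ell e)=\pm\ell$, and $v=c$ near $z$.

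Since $\mu$ is carried by $\{\pm\ell e\}$, we have $\langle\lambda\mu,v\rangle=1$, and so $-\Div\sigma\in\partial J(v)$. Near $z$ the defect of $v$ equals $1$ for small $r$. By Proposition~\ref{prop:key}, $\sigma$ vanishes near $z$. Thus $\sigma$ is carried by $[-\ell e,\ell e]$. It has no atoms, as one sees by testing $\lambda\mu=-\Div\sigma$ with $\eps\varphi((\cdot-x)/\eps)$ and letting $\eps\to0$. This proves the first claim. The second follows from Step~1 above.
\end{proof}

\section{Role of Transport Rays}\label{sec:rays}

In this section and the next we work in the scalar Euclidean case. Put $K=\{|u|=M\}$ and $\ell=M/L$, and define the compact set
\[
\Gamma(u)=\bigl\{(x,b)\in K\times\overline\Omega:\ |x-b|=\ell,\text{ and }b\in\partial\Omega\text{ or }u(2b-x)=-u(x)\bigr\}.
\]
An element of $\Gamma(u)$ is a segment of steepest slope from an extremum to the boundary, or one half of such a segment from a maximum to a minimum. In both cases the Lipschitz bound forces $u(x+t(b-x))=(1-t)u(x)$ for $0\le t\le1$.

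\begin{definition}[Plan]
A \emph{plan} is a probability measure $\gamma$ on $\Gamma(u)$ whose restriction to $\{b\in\Omega\}$ is invariant under the reflection $(x,b)\mapsto(2b-x,b)$.
\end{definition}

For $(x,b)\in\Gamma(u)$ we have the \emph{elementary plan} $\delta_{(x,b)}$ if $b\in\partial\Omega$, and the elementary plan $\frac12(\delta_{(x,b)}+\delta_{(2b-x,b)})$ if $u(2b-x)=-u(x)$. So plans exist precisely when $\Gamma(u)\ne\emptyset$.

\begin{theorem}[Classification]\label{thm:rays}
In the scalar Euclidean case, $u$ solves \eqref{eq:EVP} if and only if $\lambda=1/\ell$ and $\Gamma(u)\neq\emptyset$. The formulas
\begin{equation}\label{eq:param}
\nu=\frac1M\int\delta_x\dd\gamma(x,b),\qquad\tau=\frac1L\int\!\!\int_0^1\delta_{x+t(b-x)}\dd t\dd\gamma(x,b)
\end{equation}
define a bijection from the plans onto the multiplier pairs. Moreover, $u$ is differentiable at every $z\in(\Omega\cap\supp\tau)\setminus K$, and
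\begin{equation}\label{eq:C11}
|u(z+h)-u(z)-\nabla u(z)\cdot h|\le\frac{L|h|^2}{2\dist(z,K\cup\partial\Omega)}\qquad\text{for all }h\in\R^n.
\end{equation}
\end{theorem}

\begin{corollary}[Spectrum]\label{cor:spectrum}
In the scalar Euclidean case the set of eigenvalues of \eqref{eq:EVP} is $[1/r_\Omega,\infty)$.
\end{corollary}

\begin{proof}
From $|u|\le Ld_\Omega$ we get $L/M\ge1/r_\Omega$. Given $0<\ell\le r_\Omega$, choose $x_0$ with $d_\Omega(x_0)=\ell$. The cone $u=(\ell-|\cdot-x_0|)_+$ has $\Gamma(u)\neq\emptyset$.
\end{proof}

On finite graphs, a description of eigenfunctions by shortest paths was found in \cite{DBPT}. The second formula in \eqref{eq:param} is the usual formula for a transport density \cite{BB}, and our proof adapts the treatment of minimal flows in \cite[Ch.~4]{San}. One extra step is needed because $\partial\Omega$ is arbitrary: we must show that the flux through the boundary is a finite measure.

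We use the following theorem of Smirnov \cite[Thm.~C]{Smi}; see also \cite{PS}. Let $\sigma$ be an $\R^n$-valued measure on $\R^n$ whose divergence on $\R^n$ is a finite measure. Then $\sigma=\sigma_0+\sigma_1$ with $\Div\sigma_0=0$ and $|\sigma|=|\sigma_0|+|\sigma_1|$, and there is a measure $\pi\ge0$ on injective Lipschitz curves $c:[0,1]\to\R^n$ such that
\[
\sigma_1=\int\!\!\int_0^1c'(t)\,\delta_{c(t)}\dd t\dd\pi(c),\qquad|\sigma_1|(\R^n)=\int\operatorname{length}(c)\dd\pi(c).
\]
The images of $\pi$ under $c\mapsto c(0)$ and $c\mapsto c(1)$ are $(\Div\sigma)^+$ and $(\Div\sigma)^-$.

\begin{proof}[Proof of Theorem~\ref{thm:rays}]
\emph{Step 1: regularity along segments.} This is the standard argument for transport rays \cite{EG}. Let $\Sigma$ be the union of the segments $[x,b]$ with $(x,b)\in\Gamma(u)$; it is compact. Each $z\in(\Sigma\cap\Omega)\setminus K$ is an interior point of a segment $[z_-,z_+]$ with $z_\pm\in K\cup\partial\Omega$ and $u(z_+)-u(z_-)=L|z_+-z_-|$. Let $e$ be its unit direction. We have
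\[
u(z_+)-L|z_+-z-h|\le u(z+h)\le u(z_-)+L|z+h-z_-|,
\]
and $|se\pm h|\le s\pm e\cdot h+|h|^2/(2s)$ for $s>0$. This gives \eqref{eq:C11} with $\nabla u(z)=Le$. In particular,
\begin{equation}\label{eq:gradray}
\nabla u=\ell^{-2}u(x)(x-b)\qquad\text{on the open segment from $x$ to $b$.}
\end{equation}

\emph{Step 2: from plans to pairs.} Define $\nu,\tau$ by \eqref{eq:param}. They have the required masses, $\nu$ is carried by $K$, $\supp\tau\subset\Sigma$, and $|\nabla u|=L$ $\tau$-a.e. For $\varphi\in C_c^\infty(\Omega)$, \eqref{eq:gradray} gives
\[
\int\nabla\varphi\cdot\nabla u\dd\tau=\frac1{L\ell^2}\int u(x)\bigl(\varphi(x)-\varphi(b)\bigr)\dd\gamma=\frac1\ell\int\varphi u\dd\nu.
\]
Here we used that $u(x)\varphi(b)$ vanishes for $b\in\partial\Omega$ and is odd under the reflection for $b\in\Omega$. So $(\nu,\tau)$ is a multiplier pair.

A point $z$ of an open segment determines that segment, through
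\[
b=z-L^{-2}u(z)\nabla u(z),\qquad x=b+\ell L^{-1}\operatorname{sign}(u(z))\nabla u(z).
\]
Thus $\gamma$ is the image of $L\tau$ under a fixed Borel map, and \eqref{eq:param} is injective.

\emph{Step 3: the flux through the boundary.} Let $(\nu,\tau)$ be a multiplier pair and extend $\sigma=\tau\nabla u$ by zero to $\R^n$. Take $\varphi\in C_c^1(\R^n)$, a function $\psi\in C^1(\R)$ with $\psi(0)=0$, and an approximating sequence in $C_c^\infty(\Omega)$. Testing \eqref{eq:PDE} with $\varphi\,\psi(u_j)$ and using Theorem~\ref{thm:main}(b), we get
\begin{equation}\label{eq:chain}
\lambda\int\varphi\,\psi(u)u\dd\nu=\int\psi(u)\nabla\varphi\cdot\mathrm d\sigma+L^2\int\varphi\,\psi'(u)\dd\tau.
\end{equation}
Recall that $\int|u|\dd\nu=1$. The choice $\varphi=1$ on $\Omega$ and $\psi'=k$ shows that $L^2\int k(u)\dd\tau\le\lambda\int_\R k$ for all continuous $k\ge0$. In particular $\tau(\{u=0\})=0$. Now use \eqref{eq:chain} with functions $\psi$ that satisfy $0\le\psi\le1$ and $\int|\psi'|=2$ and converge pointwise to $\mathbf 1_{\R\setminus\{0\}}$. We obtain $|\int\nabla\varphi\cdot\mathrm d\sigma|\le3\lambda\max|\varphi|$. Hence, on $\R^n$, $-\Div\sigma$ is the sum of $\lambda\nu u$ and a finite measure on $\partial\Omega$.

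\emph{Step 4: from pairs to plans.} Apply Smirnov's theorem to $\sigma$. For $\pi$-a.e.\ curve, $c(0)\in\{u=-M\}\cup\partial\Omega$ and $c(1)\in\{u=M\}\cup\partial\Omega$. Furthermore,
\begin{align*}
L=\lambda\int u^2\dd\nu=\int\bigl(u(c(1))-u(c(0))\bigr)\dd\pi&\le L\int|c(1)-c(0)|\dd\pi\\
&\le L|\sigma_1|(\R^n)\le L|\sigma|(\R^n)=L.
\end{align*}
Equality holds throughout. Hence $\sigma_0=0$, and $\pi$-a.e.\ curve is a segment on which $u$ increases with slope $L$. There are two possibilities. If the segment has one end $x\in K$ and one end $b\in\partial\Omega$, it has length $\ell$, and we assign to it the measure $\ell\delta_{(x,b)}$. If both ends lie in $K$, it has length $2\ell$, and we assign to it $\ell(\delta_{(c(0),b)}+\delta_{(c(1),b)})$, where $b$ is the midpoint.

Let $\gamma$ be the integral of these measures with respect to $\pi$. Its mass is $\int\operatorname{length}(c)\dd\pi=1$, so it is a plan. By construction the pair $(\nu',\tau')$ of $\gamma$ satisfies $\tau'\nabla u=\sigma_1=\tau\nabla u$. Taking variations gives $\tau'=\tau$, and taking divergences gives $\nu'=\nu$. So \eqref{eq:param} is surjective. The first assertion of the theorem now follows from Theorem~\ref{thm:main}.
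\end{proof}

\section{Relation to Nonsmooth Critical Point Theory}\label{sec:slope}

The proof of Corollary~\ref{cor:spectrum} shows that \eqref{eq:EVP} is a weak notion of stationarity. A small cone that touches a flat part of the boundary solves it, although the quotient decreases when the cone is moved inwards and widened. Minimax methods for nonsmooth functionals use a different notion, the weak slope of Degiovanni and Marzocchi \cite{DM}. We recall it in the form given in \cite{CD}, for $J$ on the sphere $S=\{w\in C_0(\Omega):\norm w_\infty=1\}$.

\begin{definition}[Critical point]\label{def:critical}
Let $u\in S$ with $L=J(u)<\infty$, and put
\[
U_\delta=\{(w,s)\in S\times\R:\ J(w)\le s,\ \norm{w-u}_\infty<\delta,\ |s-L|<\delta\}.
\]
The weak slope of $J$ at $u$ is positive if there are $\kappa,\delta>0$ and a continuous map $H:U_\delta\times[0,\delta]\to S$ with
\begin{equation}\label{eq:deform}
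\norm{H(w,s,t)-w}_\infty\le t,\qquad J(H(w,s,t))\le s-\kappa t.
\end{equation}
Otherwise $u$ is a \emph{critical point} and $L$ is a \emph{critical value}.
\end{definition}

\begin{theorem}[Critical points]\label{thm:slope}
In the scalar Euclidean case, $u\in S\cap\lip_0(\Omega)$ is a critical point if and only if it has a multiplier pair such that
\begin{equation}\label{eq:system}
\lambda\nu u=-\Div(\tau\nabla u)\qquad\text{and}\qquad\Div(\tau\nabla u\otimes\nabla u)=0\qquad\text{in }\Omega.
\end{equation}
\end{theorem}

The second equation has a mechanical meaning. For $X\in C_c^\infty(\Omega,\R^n)$, formulas \eqref{eq:param} and \eqref{eq:gradray} give
\[
\int DX:(\nabla u\otimes\nabla u)\dd\tau=\frac{L}{\ell^2}\int\bigl(X(x)-X(b)\bigr)\cdot(x-b)\dd\gamma.
\]
The term $X(b)\cdot(x-b)$ vanishes for $b\in\partial\Omega$ and is odd under the reflection. So the second equation in \eqref{eq:system} says that the vector measure $m_\gamma=\int(x-b)\,\delta_x\dd\gamma$ is zero, that is,
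\begin{equation}\label{eq:balanced}
\int X(x)\cdot(x-b)\dd\gamma=0\qquad\text{for all bounded Borel maps }X:K\to\R^n.
\end{equation}
We call such plans \emph{balanced}: the segments that meet at an extremum exert no net force on it.

\begin{remark}[Relation to previous results]
For the $1$-Laplacian, Milbers and Schuricht \cite{MS} used inner variations to derive an additional necessary condition for vanishing weak slope. The necessity of \eqref{eq:system} is an $L^\infty$ counterpart of their result. Balance conditions like \eqref{eq:balanced} are known from the critical point theory of distance functions \cite{GS} and of hard spheres \cite{BBK}. For $\infty$-harmonic maps an equation like the second one in \eqref{eq:system} appears as additional information on top of the first \cite[Thms.~1.4 and~1.5]{Mos}, whereas here it is an independent condition. The main point of Theorem~\ref{thm:slope} is that the two equations are also sufficient.
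\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
Here $M=1$ and $\ell=1/L$. By Theorem~\ref{thm:rays} we must show that $u$ is critical if and only if a balanced plan exists.

\emph{Sufficiency.} Let $\gamma$ be balanced, and suppose that $H$ satisfies \eqref{eq:deform}. A single function can often lower its energy by giving up some of its extrema. We show that a continuous deformation must keep all of them, approximately, for some function near $u$.

Fix $0<\eps<\min\{\delta,1/2\}$ and let $0<t\le\eps/2$. Choose $x_1,\dots,x_m\in K$ such that the balls $B_t(x_i)$ cover $K$. For $\theta$ in the simplex $\Delta=\{\theta\in[0,1]^m:\sum_i\theta_i=1\}$, put $a_i=\theta_i/\max_j\theta_j$ and
\[
c_\theta=\max_{u(x_i)=1}\bigl(a_i-L|\cdot-x_i|\bigr)_+-\max_{u(x_i)=-1}\bigl(a_i-L|\cdot-x_i|\bigr)_+,\qquad v_\theta=(1-\eps)u+\eps c_\theta.
\]
An empty maximum is zero. The two maxima are bounded by the positive and the negative part of $u$, respectively. Hence $c_\theta\in\lip_0(\Omega)$, $J(c_\theta)\le L$, and $c_\theta$ lies between $0$ and $u$. Also $c_\theta(x_i)=u(x_i)$ whenever $a_i=1$. It follows that $(v_\theta,L)\in U_\delta$, and $w_\theta:=H(v_\theta,L,t)$ depends continuously on $\theta$. Define the closed sets
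\[
A_i=\bigl\{\theta\in\Delta:\ |w_\theta(y)|=1\text{ for some }y\text{ with }|y-x_i|\le t/(\eps L)\bigr\}.
\]

Given $\theta$, choose $y$ with $|w_\theta(y)|=1$. Then $|v_\theta(y)|\ge1-t$, and so $|c_\theta(y)|\ge1-t/\eps>0$. Thus there is an index $i$ with $\theta_i>0$ and $L|y-x_i|\le t/\eps$, and therefore $\theta\in A_i$. The lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} states that closed sets $A_1,\dots,A_m\subset\Delta$ have a common point if every $\theta$ lies in some $A_i$ with $\theta_i>0$. Let $\theta$ be a common point and $w=w_\theta$.

For each $i$ we now have $y_i$ with $|w(y_i)|=1$ and $|y_i-x_i|\le t/(\eps L)$. Since $|w(y_i)-u(x_i)|\le t+\eps+t/\eps<2$, in fact $w(y_i)=u(x_i)$. For $x\in K$ let $T(x)=y_i$, where $i$ is the first index with $x\in B_t(x_i)$. If $t<\ell$, then $u(x)=u(x_i)$, and so
\[
w(T(x))=u(x),\qquad|T(x)-x|\le Ct,\qquad C:=1+1/(\eps L).
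\]
Let $(x,b)\in\Gamma(u)$. If $b\in\partial\Omega$, then $1\le J(w)|T(x)-b|$. If $b\in\Omega$, then
\[
2=|w(T(x))-w(T(2b-x))|\le J(w)\bigl(|T(x)-b|+|T(2b-x)-b|\bigr).
\]
We integrate these inequalities, use the reflection invariance of $\gamma$, and apply \eqref{eq:balanced} with $X(x)=T(x)-x$:
\[
1\le J(w)\int|T(x)-b|\dd\gamma\le J(w)\Bigl(\int|T(x)-b|^2\dd\gamma\Bigr)^{1/2}\le(L-\kappa t)\bigl(L^{-2}+C^2t^2\bigr)^{1/2}.
\]
As $C$ does not depend on $t$, this is false for small $t$. Hence $u$ is critical.

\emph{Necessity.} Suppose that no plan is balanced. The plans form a convex and weakly$^*$ compact set, since reflection invariance can be tested with functions in $C_c(\R^n\times\Omega)$. The map $\gamma\mapsto m_\gamma$ is linear and weakly$^*$ continuous, and its image misses $0$. By separation and density there is $X\in C_c^\infty(\Omega,\R^n)$ with
\begin{equation}\label{eq:sep}
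\int X(x)\cdot(x-b)\dd\gamma>0\qquad\text{for every plan }\gamma.
\end{equation}
If there are no plans, we take $X=0$. For $0\le\eta\le1/2$ define the compact sets
\[
Q^\pm_\eta=\{\pm u\ge1-\eta\}\cup\partial\Omega,\qquad\Pi_\eta=(Q_\eta^+\times Q_\eta^-)\setminus(\partial\Omega\times\partial\Omega).
\]
On $\Pi_\eta$ we have $x\neq y$, and we put
\[
\alpha(x,y)=\frac{(X(x)-X(y))\cdot(x-y)}{|x-y|},\qquad\beta(x,y)=L|x-y|-u(x)+u(y)\ge0.
\]
A point of $\Pi_0$ with $\beta=0$ defines an elementary plan, so \eqref{eq:sep} gives $\alpha>0$ at that point. By compactness there are $\eta,c>0$ with
\begin{equation}\label{eq:alternative}
\max\{\alpha,\beta\}\ge c\qquad\text{on }\Pi_\eta.
\end{equation}

Let $R$ be the diameter of $\Omega$, and set
\[
\kappa=\frac{cL}{2R},\qquad A=1+\kappa R+4L\max|X|,\qquad\Psi_t(x)=x+tX(x),\qquad s_t=s-\kappa t.
\]
Choose $0<\delta<\eta$ so small that $\delta(2+R+A)\le c$, and that $\Psi_t(\Omega)\subset\Omega$ and $L/2\le s_t\le2L$ for all $(w,s)\in U_\delta$ and $0\le t\le\delta$. For such $(w,s,t)$ define two obstacles on $\overline\Omega$,
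\[
\underline w=w-At\,\mathbf 1_{\overline\Omega\setminus Q_\eta^+},\qquad\overline w=w+At\,\mathbf 1_{\overline\Omega\setminus Q_\eta^-}.
\]
We claim that
\begin{equation}\label{eq:obstacles}
\underline w(x)-\overline w(y)\le s_t|\Psi_t(x)-\Psi_t(y)|\qquad\text{for all }x,y\in\overline\Omega.
\end{equation}
The right-hand side is always at least $s|x-y|-At$, and $w$ is $s$-Lipschitz. This proves \eqref{eq:obstacles} if $x\notin Q_\eta^+$ or $y\notin Q_\eta^-$. The case $x,y\in\partial\Omega$ is trivial. For $(x,y)\in\Pi_\eta$ we use \eqref{eq:alternative}. If $\alpha\ge c$, the right-hand side is at least $s_t(|x-y|+ct)\ge s|x-y|$, by the choice of $\kappa$. If $\beta\ge c$, then
\[
w(x)-w(y)\le L|x-y|-c+2\delta\le s|x-y|-At.
\]
This proves the claim.

Now put
\[
v(z)=\sup_{x\in\overline\Omega}\bigl(\underline w(x)-s_t|z-\Psi_t(x)|\bigr),\qquad z\in\overline\Omega.
\]
This function is $s_t$-Lipschitz and depends continuously on $(w,s,t)$ in the uniform norm. By \eqref{eq:obstacles}, $\underline w\le v\circ\Psi_t\le\overline w$. Hence $v=0$ on $\partial\Omega$ and $\norm{v-w}_\infty\le2At$. There is a point $x$ with $w(x)=\pm1$. It lies in $Q_\eta^\pm$ because $\delta<\eta$, and so $\pm v(\Psi_t(x))\ge1$. Thus $1\le\norm v_\infty\le1+2At$, and $\tilde v=v/\norm v_\infty\in S$ satisfies
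\[
\norm{\tilde v-w}_\infty\le4At,\qquad J(\tilde v)\le s-\kappa t.
\]
Replacing $t$ by $t/(4A)$ gives a map as in \eqref{eq:deform}, so $u$ is not critical.
\end{proof}

The second equation removes a large part of the half-line in Corollary~\ref{cor:spectrum}. Let $r_2$ be the largest common radius of two disjoint open balls in $\Omega$. Its reciprocal is the second $\infty$-eigenvalue of \cite{JL}.

\begin{corollary}
Consider the scalar Euclidean case.
\begin{enumerate}
\item[(a)] If $\Omega=(0,a)$, the critical values are exactly the numbers $2k/a$, $k=1,2,\dots$
\item[(b)] If $\Omega$ is convex, there is no critical value in $(1/r_\Omega,1/r_2)$, and every critical point of one sign minimizes $J$ on $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $n=1$ the second equation in \eqref{eq:system} says that $\tau$ is a multiple of Lebesgue measure. Distinct open segments of $\Gamma(u)$ are disjoint and have length $1/L$, so they tile $(0,a)$. At consecutive endpoints $|u|$ alternates between $0$ and $1$. The number of segments is therefore even, and $L=2k/a$. Conversely, for the sawtooth with $k$ equal teeth of alternating sign, the uniform measure on $\Gamma(u)$ is a balanced plan.

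(b) Let $\gamma$ be a balanced plan. If $\Gamma(u)$ contains a pair with $b\in\Omega$, then $u$ changes sign, and $B_\ell(x)$ and $B_\ell(2b-x)$ are disjoint balls in $\Omega$. In that case $L\ge1/r_2$. Otherwise $b\in\partial\Omega$ for all pairs. Since $B_\ell(x)\subset\Omega$, the hyperplane through $b$ orthogonal to $x-b$ supports $\Omega$. For the center $x_0$ of a largest inscribed ball this gives
\[
r_\Omega\le\frac{(x_0-b)\cdot(x-b)}\ell=\ell+\frac{(x_0-x)\cdot(x-b)}\ell.
\]
Integrating and using \eqref{eq:balanced}, we get $r_\Omega\le\ell$. So $L$ equals the minimal value $1/r_\Omega$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

For strictly convex norms, the $L^\infty$ eigenvalue problem is a divergence system for the classical derivative, with no need for a generalized gradient. The proof rests on the identity \eqref{eq:identity} and uses neither a comparison principle nor transport rays, which is why it applies to vector-valued maps. In the scalar Euclidean case all solutions and all their measures are described by plans, and the critical points are exactly the solutions that admit a balanced plan.

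Two questions remain open for $N\geq2$. First, we do not know exactly which norms allow the conclusion of Theorem~\ref{thm:main}. Proposition~\ref{prop:key} only forces $Du$ to approach a face of the ball $\{f\le L\}$, and the answer may depend on the rank-one directions in that face. Second, our proof of Theorem~\ref{thm:slope} uses segments of steepest slope. Example~\ref{ex:vector} shows that a characterization of critical points for systems will need a different argument.

\begin{thebibliography}{99}

\bibitem{AM} G.~Alberti and A.~Marchese, \emph{On the differentiability of Lipschitz functions with respect to measures in the Euclidean space}, Geom. Funct. Anal. 26 (2016).

\bibitem{BBK} Y.~Baryshnikov, P.~Bubenik, and M.~Kahle, \emph{Min-type Morse theory for configuration spaces of hard spheres}, Int. Math. Res. Not. (2014).

\bibitem{BI} B.~Bojarski and T.~Iwaniec, \emph{$p$-harmonic equation and quasiregular mappings}, Banach Center Publ. 19 (1987).

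\bibitem{BB} G.~Bouchitt\'e and G.~Buttazzo, \emph{Characterization of optimal shapes and masses through Monge--Kantorovich equation}, J. Eur. Math. Soc. 3 (2001).

\bibitem{BBS} G.~Bouchitt\'e, G.~Buttazzo, and P.~Seppecher, \emph{Energies with respect to a measure and applications to low dimensional structures}, Calc. Var. Partial Differential Equations 5 (1997).

\bibitem{BK} L.~Bungert and Y.~Korolev, \emph{Eigenvalue problems in $L^\infty$: optimality conditions, duality, and relations with optimal transport}, arXiv:2107.12117.

\bibitem{CD} I.~Campa and M.~Degiovanni, \emph{Subdifferential calculus and nonsmooth critical point theory}, SIAM J. Optim. 10 (2000).

\bibitem{CDJ} T.~Champion, L.~De~Pascale, and C.~Jimenez, \emph{The $\infty$-eigenvalue problem and a problem of optimal transportation}, Commun. Appl. Anal. 13 (2009).

\bibitem{CK} W.~Chang and N.~Katzourakis, \emph{Generalised higher order vectorial $\infty$-eigenvalue problems}, arXiv:2608.10531.

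\bibitem{DM} M.~Degiovanni and M.~Marzocchi, \emph{A critical point theory for nonsmooth functionals}, Ann. Mat. Pura Appl. 167 (1994).

\bibitem{DBPT} P.~Deidda, M.~Burger, M.~Putti, and F.~Tudisco, \emph{The graph $\infty$-Laplacian eigenvalue problem}, arXiv:2410.19666.

\bibitem{EG} L.~C.~Evans and W.~Gangbo, \emph{Differential equations methods for the Monge--Kantorovich mass transfer problem}, Mem. Amer. Math. Soc. 137 (1999).

\bibitem{EY} L.~C.~Evans and Y.~Yu, \emph{Various properties of solutions of the infinity-Laplacian equation}, Comm. Partial Differential Equations 30 (2005).

\bibitem{GS} K.~Grove and K.~Shiohama, \emph{A generalized sphere theorem}, Ann. of Math. 106 (1977).

\bibitem{JL} P.~Juutinen and P.~Lindqvist, \emph{On the higher eigenvalues for the $\infty$-eigenvalue problem}, Calc. Var. Partial Differential Equations 23 (2005).

\bibitem{JLM} P.~Juutinen, P.~Lindqvist, and J.~J.~Manfredi, \emph{The $\infty$-eigenvalue problem}, Arch. Ration. Mech. Anal. 148 (1999).

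\bibitem{Kat} N.~Katzourakis, \emph{Generalised vectorial $\infty$-eigenvalue nonlinear problems for $L^\infty$ functionals}, arXiv:2103.15911.

\bibitem{KM} N.~Katzourakis and R.~Moser, \emph{Minimisers of supremal functionals and mass-minimising 1-currents}, arXiv:2403.06727.

\bibitem{KKM} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, \emph{Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe}, Fund. Math. 14 (1929).

\bibitem{MS} Z.~Milbers and F.~Schuricht, \emph{Necessary condition for eigensolutions of the 1-Laplace operator by means of inner variations}, Math. Ann. 356 (2013).

\bibitem{Mos} R.~Moser, \emph{A characterisation of $\infty$-harmonic maps in terms of 1-currents}, arXiv:2606.10897.

\bibitem{PS} E.~Paolini and E.~Stepanov, \emph{Decomposition of acyclic normal currents in a metric space}, J. Funct. Anal. 262 (2012).

\bibitem{San} F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

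\bibitem{Smi} S.~K.~Smirnov, \emph{Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows}, St. Petersburg Math. J. 5 (1994).

\end{thebibliography}

\end{document}
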